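\documentclass[aps,pre,twocolumn,10pt]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\BH}{\mathcal{B}(\mathcal{H})}
\newcommand{\BO}{\mathcal{B}_0(\mathcal{H})}
\newcommand{\SH}{\mathcal{S}(\mathcal{H})}
\newcommand{\bz}{{\bf z}}
\newcommand{\bv}{{\bf v}}
\newcommand{\bx}{{\bf x}}
\newcommand{\opn}[1]{|\!|\!| #1 |\!|\!|}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{A short proof of the contraction criterion for quantum reservoirs in finite dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Mart\'inez-Pe\~na and Ortega showed that a finite-dimensional quantum reservoir with a compact input space has the echo state (ESP) and fading memory (FMP) properties exactly when its channels uniformly contract some norm on the traceless operators. They deduced that the filter is constant exactly when the channels share a fixed point. This paper gives a short and self-contained proof of these results. It rests on one observation: a limit of ever longer products of reservoir channels can be continued into the infinite past, so the ESP forces it to send all states to the same state. No fixed-point theorem, compactness of sequence spaces, or theorem on infinite matrix products is needed. A small variation of the argument shows that the ESP is equivalent to contractivity for arbitrary input spaces.
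\end{abstract}

\maketitle

\section{Introduction}

Open quantum systems respond to a driving signal while gradually losing track of its history. {\it Quantum reservoir computing} (QRC) uses this behavior to process time series: a classical input selects the channel applied at each time step, and only a readout of the resulting state is trained \cite{fujii,mujal}. Two properties make such a device a reliable input/output system. The {\it echo state property} (ESP) \cite{jaeger} asks that every input sequence determine exactly one sequence of states. The {\it fading memory property} (FMP) \cite{boyd} asks that inputs that nearly agree in the recent past lead to nearly equal states.

Chen and Nurdin \cite{chen} obtained such properties from a contraction hypothesis on the traceless operators. Mart\'inez-Pe\~na and Ortega \cite[Proposition 3]{mpo} then showed that, for compact input spaces, contractivity in a suitably chosen norm is necessary as well as sufficient. They used this criterion to characterize the reservoirs whose filters are constant. Their proof of sufficiency relies on the general theory of reservoir filters \cite{go1,go2}. Their proof of necessity uses the fact that the ESP erases initial conditions, followed by a theorem on infinite matrix products \cite[Corollary 6.4]{hartfiel}.

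The link between the ESP and the loss of initial conditions goes back to Jaeger \cite{jaeger}, and Ortega and Rossmannek \cite{or} have given a shorter proof of it using attractors in sequence spaces. More recently, Pathirana \cite{pathirana} derived the uniqueness of solutions from memory loss along a given sequence of channels. The decay of the influence of old inputs on the outputs has also been characterized by a joint spectral radius \cite{petreczky,baumann}.

The aim of this paper is to prove the results of \cite{mpo} just described, in full and directly from the definitions. We do not follow individual trajectories. We take instead a limit $P$ of longer and longer products of channels, and split off one factor at a time. This produces a single input sequence for which {\it every} state in the image of $P$ lies on a solution at time zero. Under the ESP that image is a point, and a contracting norm can then be written down.

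The tools have classical antecedents. Limits of long products appear in Kolmogorov's treatment of Markov chains with an infinite past \cite{kolmogorov}, and their factorization is a feature of Wirth's limit semigroup \cite{wirth}. Our norm is a finite-horizon form of the one of Rota and Strang \cite{rota}, and the series for the filter is the one in \cite{go2,mpo}. The contribution here is to apply the ESP directly to these limits, which replaces both of the external results behind necessity.

Section \ref{sec:def} fixes the notation. Section \ref{sec:res} proves the contraction criterion (Theorem \ref{th:main}) and the characterization of constant filters (Theorem \ref{th:const}). Section \ref{sec:disc} compares the proof with earlier ones and removes the compactness hypothesis. Section \ref{sec:concl} is a summary.

\section{Definitions}\label{sec:def}

\subsection{Quantum definitions}

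Let $\mathcal{H}$ be a complex Hilbert space of finite dimension $d\geq2$. We write $\BH$ for its operators, $\BO$ for the traceless ones, and $\|\cdot\|_1$ for the trace norm. The {\it states}, or density matrices, form a compact set $\SH$. A {\it quantum channel} is a completely positive and trace-preserving (CPTP) linear map on $\BH$. Channels preserve $\SH$ and $\BO$, and a product of channels is a channel. We need two elementary facts.

\smallskip
\noindent (A) {\it A linear map that is constant on $\SH$ vanishes on $\BO$.} Indeed, if $X$ is traceless and Hermitian, then $I/d$ and $I/d+sX$ are both states for small $s>0$, and such operators $X$ span $\BO$. This also shows that $\SH$ spans $\BH$.

\smallskip
\noindent (B) {\it The set $\mathcal{C}$ of all channels is compact.} It is a closed subset of a finite-dimensional space. It is bounded because every channel maps the spanning set $\SH$ into the bounded set $\SH$.

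\subsection{RC definitions}

Let $D_n\subset\mathbb{R}^n$ be a non-empty input space. A {\it QRC system} is a map $T:\BH\times D_n\to\BH$ such that $T_{\bv}:=T(\cdot,\bv)$ is a channel for each $\bv\in D_n$. It is continuous precisely when $\bv\mapsto T_{\bv}$ is. Readouts play no role below.

\medskip
\noindent{\it The Echo State Property (ESP).} A {\it solution} for an input $\bz\in(D_n)^{\mathbb{Z}}$ is a sequence of states such that
\begin{equation}\label{eq:state}
\rho_t=T_{\bz_t}\rho_{t-1},\qquad t\in\mathbb{Z}.
\end{equation}
The system has the ESP if each input has exactly one solution. The map $U_T$ that sends an input to its solution is then called the {\it filter}.

\medskip
\noindent{\it The Fading Memory Property (FMP).} Let $1=w_0\geq w_1\geq\cdots$ be positive weights that tend to zero, and set $\|\bz\|_w:=\sup_{t\leq0}w_{-t}\|\bz_t\|$. A system with the ESP has the FMP if $U_T(\bz)_0$ is a function of $(\bz_t)_{t\leq 0}$ that is continuous for such a norm. For sequences with values in a fixed bounded set, convergence in $\|\cdot\|_w$ is the same as entrywise convergence. Hence, when $D_n$ is compact, the FMP and the continuity of the filter can be checked with entrywise convergence, whatever the weights.

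\medskip
\noindent{\it Products.} We denote by $\mathcal{W}_k$ the set of all products $T_{\bv_1}\cdots T_{\bv_k}$ with $\bv_1,\ldots,\bv_k\in D_n$, and put $\mathcal{W}_0:=\{\mathrm{id}\}$. Once an input $\bz$ is given, we abbreviate
\begin{equation*}
W_{t,k}:=T_{\bz_t}T_{\bz_{t-1}}\cdots T_{\bz_{t-k+1}},\qquad W_{t,0}:=\mathrm{id},
\end{equation*}
so that
\begin{equation}\label{eq:cocycle}
W_{t,k+1}=W_{t,k}\,T_{\bz_{t-k}}=T_{\bz_t}W_{t-1,k}.
\end{equation}

\section{Results}\label{sec:res}

The criterion of \cite{mpo} is formulated in three representations. We recall them in order to state it completely. The dynamical part of the proof uses only density matrices.

\subsection{Matrix and state-affine representations}

Fix a Gell-Mann basis, that is, a Hilbert--Schmidt orthonormal basis of $\BH$ formed by $B_1=I/\sqrt d$ and traceless Hermitian operators $B_2,\ldots,B_{d^2}$. Let $G:\mathbb{C}^{d^2}\to\BH$ and $G_0:\mathbb{C}^{d^2-1}\to\BO$ be the corresponding coordinate isomorphisms. Set $E_{\bv}:=T_{\bv}(I/d)-I/d\in\BO$ and
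\begin{equation*}
\begin{gathered}
\widehat T_{\bv}:=G^{-1}T_{\bv}G,\\
p(\bv):=G_0^{-1}T_{\bv}G_0,\qquad q(\bv):=G_0^{-1}E_{\bv}.
\end{gathered}
\end{equation*}
Under the substitution
\begin{equation}\label{eq:coord}
\rho_t=G{\bf a}_t=I/d+G_0\bx_t,\qquad {\bf a}_t=(1/\sqrt d,\bx_t),
\end{equation}
equation \eqref{eq:state} becomes the {\it matrix system} $\widehat T$, given by ${\bf a}_t=\widehat T_{\bz_t}{\bf a}_{t-1}$ on $V:=G^{-1}\SH$. Equivalently, it becomes the {\it state-affine system} $\widehat T_0$, given by
\begin{equation}\label{eq:sas}
\bx_t=p(\bz_t)\bx_{t-1}+q(\bz_t)
\end{equation}
on the set $V_0:=G_0^{-1}(\SH-I/d)$ of Bloch vectors. (We normalize $q$ so that \eqref{eq:sas} holds; the lower left block of $\widehat T_{\bv}$ is then $\sqrt d\,q(\bv)$.) The changes of variables \eqref{eq:coord} are homeomorphisms that match solutions with solutions. The ESP, the FMP, and the continuity of the filter therefore hold for all three systems as soon as they hold for one.

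\subsection{The contraction criterion}

An {\it operator norm} is one induced by a vector norm, and a {\it matrix norm} is any submultiplicative norm. We identify the restriction of $\widehat T_{\bv}$ to the traceless coordinates with the block matrix $0\oplus p(\bv)$. If that restriction is measured instead by a supremum over traceless unit vectors, then condition (ii) below is just (i) written in coordinates.

\begin{theorem}[Mart\'inez-Pe\~na and Ortega]\label{th:main}
For a continuous QRC system $T$, the following conditions are equivalent.
\begin{enumerate}
\item[(i)] For some operator norm and some $\epsilon>0$, we have $\opn{T_{\bv}|_{\BO}}<1-\epsilon$ for all $\bv\in D_n$.
\item[(ii)] For some matrix norm and some $\epsilon>0$, we have $\opn{0\oplus p(\bv)}<1-\epsilon$ for all $\bv\in D_n$.
\item[(iii)] For some matrix norm and some $\epsilon>0$, we have $\opn{p(\bv)}<1-\epsilon$ for all $\bv\in D_n$.
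\end{enumerate}
Suppose in addition that $D_n$ is compact. Then:
\begin{enumerate}
\item[1.] Under these conditions, $T$, $\widehat T$, and $\widehat T_0$ have the ESP, the FMP, and continuous filters.
\item[2.] Those filters are related by \eqref{eq:coord}, and
\begin{equation}\label{eq:filter}
U_{\widehat T_0}(\bz)_t=\sum_{j=0}^{\infty}p(\bz_t)\cdots p(\bz_{t-j+1})\,q(\bz_{t-j}).
\end{equation}
\item[3.] Conversely, the ESP alone implies (i)--(iii).
\end{enumerate}
\end{theorem}

\begin{proof}
{\it Equivalence of the conditions.} Let $\|\cdot\|$ be a norm on $\BO$ that gives (i). The matrix norms induced by $|a|+\|G_0\bx\|$ and by $\|G_0\bx\|$ give (ii) and (iii), respectively. Given (iii), define $\|G_0\bx\|:=\opn{(\bx|\cdots|\bx)}$, using the square matrix whose columns all equal $\bx$. Submultiplicativity yields $\|T_{\bv}G_0\bx\|\leq\opn{p(\bv)}\,\|G_0\bx\|$, and hence (i). Given (ii), do the same with the columns $(0,\bx)$.

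\smallskip
{\it Claims 1 and 2.} Let $\|\cdot\|$ give (i), put $r:=1-\epsilon$, and let $\Delta$ be the maximum of $\|\rho-\rho'\|$ over pairs of states. Two solutions for the same input satisfy
\begin{equation*}
\|\rho_t-\rho'_t\|=\|W_{t,k}(\rho_{t-k}-\rho'_{t-k})\|\leq r^k\Delta
\end{equation*}
for every $k$, so they coincide. For existence, the first equality in \eqref{eq:cocycle} gives the telescoping sum
\begin{equation}\label{eq:tele}
W_{t,k}(I/d)-I/d=\sum_{j=0}^{k-1}W_{t,j}E_{\bz_{t-j}},
\end{equation}
whose $j$th term has norm at most $r^j\Delta$. The states $W_{t,k}(I/d)$ thus converge to a state as $k\to\infty$, uniformly in $\bz$. By \eqref{eq:cocycle}, these limits form a solution. Each $U_T(\bz)_t$ is a uniform limit of continuous functions of finitely many entries $\bz_s$ with $s\leq t$, which proves continuity and the FMP. Applying $G_0^{-1}$ to \eqref{eq:tele} gives \eqref{eq:filter}.

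\smallskip
{\it Claim 3.} Assume the ESP. Call a channel $P$ a {\it limit product} if $P=\lim_i R_i$ with $R_i\in\mathcal{W}_{k_i}$ and $k_i\to\infty$. We claim that
\begin{equation}\label{eq:kill}
P|_{\BO}=0\quad\text{for every limit product }P.
\end{equation}
Write $R_i=T_{\bv_i}R_i'$ with $R_i'\in\mathcal{W}_{k_i-1}$. A subsequence of $(\bv_i,R_i')$ converges in the compact set $D_n\times\mathcal{C}$. Hence $P=T_{\bv}P'$, where $\bv\in D_n$ and $P'$ is again a limit product. Starting from $P_0:=P$ and repeating this step, we obtain inputs $\bz_t$ and channels $P_t$ such that
\begin{equation}\label{eq:back}
P_t=T_{\bz_t}P_{t-1}
\end{equation}
for all $t\leq0$. For $t>0$, choose $\bz_t$ arbitrarily and define $P_t$ by \eqref{eq:back}. For every state $\rho$, the sequence $(P_t\rho)_{t\in\mathbb{Z}}$ is now a solution for the same input $\bz$. By the ESP, $P\rho$ does not depend on $\rho$, and (A) gives \eqref{eq:kill}.

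Next, consider on $\BO$ the seminorms
\begin{equation*}
m_k(X):=\sup_{R\in\mathcal{W}_k}\|RX\|_1,
\end{equation*}
which are finite by (B). Note that $m_0=\|\cdot\|_1$. There is an $N\geq1$ such that
\begin{equation}\label{eq:half}
2m_N\leq m_0.
\end{equation}
Otherwise each $\mathcal{W}_k$ would contain a product whose restriction to $\BO$ has induced trace norm above $1/2$. By (B), a subsequence of these products would converge to a limit product that violates \eqref{eq:kill}.

Finally, define the norm
\begin{equation}\label{eq:norm}
\|X\|:=\max_{0\leq k<N}2^{k/N}m_k(X).
\end{equation}
Using $m_k(T_{\bv}X)\leq m_{k+1}(X)$, and then \eqref{eq:half} for the term $k=N$, we find
\begin{equation*}
2^{1/N}\|T_{\bv}X\|\leq\max_{1\leq k\leq N}2^{k/N}m_k(X)\leq\|X\|.
\end{equation*}
This proves (i) for any $0<\epsilon<1-2^{-1/N}$.
\end{proof}

\begin{example}
The trace norm itself need not be contracted. Take a register of $N\geq2$ qubits and let $T_{\bv}A:=\sigma_{\bv}\otimes\tr_N A$. This channel discards the last qubit and inserts an input state $\sigma_{\bv}$ at the front. It preserves the trace norm of every operator of the form $Y\otimes I$. For $k\leq N$, we have $m_k(X)=\|X^{(k)}\|_1$, where $X^{(k)}$ is the partial trace of $X$ over the last $k$ qubits. In particular, $m_N$ vanishes on $\BO$, and \eqref{eq:norm} gives the contracted norm $\max_{0\leq k<N}2^{k/N}\|X^{(k)}\|_1$.
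\end{example}

\subsection{Constraints on CPTP maps: constant filters}

The next statement contains both theorems of \cite[Sec.~III\,C]{mpo}. Once the ESP is available, it follows by the argument given there for the second of them.

\begin{theorem}[Mart\'inez-Pe\~na and Ortega]\label{th:const}
Let $T$ be a QRC system that satisfies condition (i), with $D_n$ not necessarily compact. Then $T$ has the ESP, and:
\begin{enumerate}
\item[1.] $U_T(\bz)_t=I/d$ for all $\bz$ and $t$ if and only if $T$ is unital, that is, $T_{\bv}I=I$ for all $\bv\in D_n$.
\item[2.] More generally, for any state $\rho^*$, we have $U_T(\bz)_t=\rho^*$ for all $\bz$ and $t$ if and only if $T_{\bv}\rho^*=\rho^*$ for all $\bv\in D_n$.
\end{enumerate}
The corresponding constant values of $U_{\widehat T_0}$ are ${\bf 0}$ and $G_0^{-1}(\rho^*-I/d)$.
\end{theorem}

\begin{proof}
Our proof of existence and uniqueness used neither compactness of $D_n$ nor continuity in the input, so $T$ has the ESP. The filter is thus constantly $\rho^*$ exactly when the constant sequence $\rho^*$ solves \eqref{eq:state} for every input, that is, when $T_{\bv}\rho^*=\rho^*$ for all $\bv$. The first part is the case $\rho^*=I/d$, and the last assertion follows from \eqref{eq:coord}.
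\end{proof}

\section{Discussion}\label{sec:disc}

The difficulty in Theorem \ref{th:main} is to pass from the ESP, a qualitative statement about each input separately, to a bound such as \eqref{eq:half} that holds for all inputs at once. In \cite{mpo} this takes two stages. It is first asserted that the ESP makes the iterates of every initial vector converge to the filter, a step that can be justified by \cite{jaeger,or}. Every infinite product of the matrices $p(\bv)$ then vanishes, and the uniformity and the norm are supplied by \cite{hartfiel}.

The shortest route that we can assemble from the later literature combines \cite[Lemma 2]{or} with \cite{rota}. That lemma covers nonlinear systems as well. Its proof uses the compactness of a space of infinite state and input sequences, an autonomous dynamical system on that space, and the identification of its global attractor with the set of solutions.

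All of this is replaced here by the factorization $P=T_{\bv}P'$, which needs only the Bolzano--Weierstrass theorem. The saving comes from linearity. Products of all lengths lie in the one finite-dimensional compact set $\mathcal{C}$, so a single limit handles all initial states together. Since the products that approach $P$ may come from unrelated inputs, \eqref{eq:kill} already contains the uniformity.

\subsection{Non-compact input spaces}

The necessity of the contraction condition is attributed in \cite{mpo} to the compactness of $D_n$ (see also \cite{kobayashi}), and the uniform statement in \cite[Lemma 2]{or} assumes compact inputs too. Our proof used that hypothesis only to make the factorization exact, and an approximate one is enough. This parallels the work of Berger and Wang \cite{berger} on sets of matrices that are merely bounded. The following addition is not needed for the theorems above.

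\begin{proposition}
Let $T$ be a QRC system, not necessarily continuous, with an arbitrary non-empty input space $D_n$. Then $T$ has the ESP if and only if it satisfies condition (i).
\end{proposition}

\begin{proof}
Sufficiency is part of Theorem \ref{th:const}. For necessity, only \eqref{eq:kill} needs a new proof. Let $\opn{\cdot}$ be induced by the trace norm on $\BH$, and let $C$ be its maximum on $\mathcal{C}$. Given a limit product $P=\lim_iT_{\bv_i}R_i'$, pass to a subsequence along which $R_i'$ converges to a limit product $P'$. Then $T_{\bv_i}P'\to P$. For any $\delta>0$, we can therefore choose recursively inputs $\bz_t$ and limit products $P_t$, with $P_0=P$, such that
\begin{equation*}
\opn{T_{\bz_t}P_{t-1}-P_t}\leq2^t\delta,\qquad t\leq0.
\end{equation*}
By \eqref{eq:cocycle},
\begin{equation*}
\opn{W_{t,k+1}P_{t-k-1}-W_{t,k}P_{t-k}}\leq 2^{t-k}C\delta.
\end{equation*}
Hence the channels $Q_t:=\lim_kW_{t,k}P_{t-k}$ exist for $t\leq0$. They satisfy $Q_t=T_{\bz_t}Q_{t-1}$ and $\opn{Q_0-P}\leq2C\delta$. The argument after \eqref{eq:back} shows that $Q_0$ vanishes on $\BO$. Since $\delta$ is arbitrary, so does $P$.
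\end{proof}

Here the ESP refers, as in its definition, to all sequences in $(D_n)^{\mathbb{Z}}$, including the unbounded ones.

\section{Conclusions}\label{sec:concl}

We have derived the contraction criterion for finite-dimensional quantum reservoirs, the formula for their filters, and the characterization of constant filters from elementary finite-dimensional analysis. Sufficiency comes from a telescoping sum. Necessity comes from the fact that limit products can be continued into the infinite past. The same idea shows that the equivalence between the ESP and uniform contractivity requires no hypothesis on the input space.

\end{document}
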